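# A Short Proof of Sharp Causal Bounds with Leaky Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables identify causal effects under unobserved confounding, provided that they have no direct effect on the outcome. Watson et al. [2024] study linear systems in which direct effects are allowed but bounded in $L_p$ norm. Their main theorem finds the extreme levels of confounding consistent with such *leaky instruments* and converts them into sharp bounds on the average treatment effect. We give a short, self-contained proof of this theorem for every $p\in[1,\infty]$ and every valid threshold. Changing the treatment effect while holding the data fixed amounts to shearing the noise variables. A shear preserves determinants, so a single division expresses the effect in terms of the confounding. The bounds are then the two ends of the segment in which a line meets a ball. The proof solves no quadratic, distinguishes no cases, and exhibits a model for every value between the bounds.

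## 1 Introduction

An association between a treatment and an outcome need not be causal when the two share a hidden cause. Instrumental variables (IVs) address this problem by supplying variation in the treatment that is unrelated to the confounder [Angrist et al., 1996]. An instrument must (A1) be associated with the treatment, (A2) be unrelated to the hidden cause, and (A3) reach the outcome only by way of the treatment. The last condition is often doubtful. A genetic variant, for instance, may act on a disease through several pathways.

One response is to limit the direct effects instead of ruling them out [Small, 2007, Conley et al., 2012, Masten and Poirier, 2021]. Watson et al. [2024] impose such a limit in $L_p$ norm and obtain sharp bounds on the average treatment effect (ATE). Their main result, Thm. 2 of that paper, rests on four lemmas and an identifiability theorem. The argument expands five moment equations, eliminates a noise variance, solves a quadratic, selects a root, and finally treats four cases.

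We prove the same theorem from one substitution, one $2\times2$ determinant, and one sublevel set. No result from earlier work is assumed. The theorem is not new, and neither is the description of the feasible effects in our first lemma (see Sect. 5). Our contribution is the shorter route to the complete statement.

Sect. 2 fixes the model, and Sect. 3 states the results. We work through an example in Sect. 4, review earlier arguments in Sect. 5, and discuss the scope of ours in Sect. 6. Sect. 7 concludes. The proof of the main theorem is in Appx. A.1 and A.2.

## 2 Problem Setup

**Notation.** Vectors and matrices are set in boldface. We write $\boldsymbol\Sigma$ for the population covariance matrix of the observed variables and use subscripts for its blocks, as in $\boldsymbol\Sigma_{\boldsymbol zx}=\mathrm{Cov}(\boldsymbol Z,X)$. An asterisk marks a quantity belonging to the true model.

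**The Leaky IV Setting.** We observe a treatment $X\in\mathbb R$, an outcome $Y\in\mathbb R$, and candidate instruments $\boldsymbol Z\in\mathbb R^{d}$. A *model* consists of weights $(\boldsymbol\beta,\boldsymbol\gamma,\theta)$ and centered, square-integrable variables $(\boldsymbol Z,\epsilon_x,\epsilon_y)$, with

$$X=\boldsymbol\beta\cdot\boldsymbol Z+\epsilon_x,\tag{1}$$

$$Y=\boldsymbol\gamma\cdot\boldsymbol Z+\theta X+\epsilon_y,\tag{2}$$

$$\boldsymbol\Sigma_{\epsilon\epsilon}=\begin{bmatrix}\eta_x^2&\rho\eta_x\eta_y\\ \rho\eta_x\eta_y&\eta_y^2\end{bmatrix}.\tag{3}$$

Here $\theta$ is the ATE and $\boldsymbol\gamma$ is the leakage. The noise covariance matrix $\boldsymbol\Sigma_{\epsilon\epsilon}$ is parameterized by standard deviations $\eta_x,\eta_y\ge0$ and a *confounding coefficient* $\rho\in[-1,1]$. For $p\in[1,\infty]$ and $\tau\in[0,\infty)$, the assumptions are:

- (A1) *Relevance:* $\boldsymbol\Sigma_{\boldsymbol zx}\neq\boldsymbol 0$.
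- (A2) *No confounding:* $\boldsymbol Z$ is uncorrelated with $(\epsilon_x,\epsilon_y)$.
- (A3$'_s$) *Scalar $\tau$-exclusion:* $\lVert\boldsymbol\gamma\rVert_p\le\tau$.

These are the covariance forms of the conditions, which Watson et al. adopt for linear systems. Our proof also covers the independence form of (A2). We take $\boldsymbol\Sigma$ to be positive definite, as their statement implicitly does. Both points are explained in Sect. 6.

Call a model *compatible* if it satisfies (A2) and implies the covariance matrix $\boldsymbol\Sigma$. Call it *feasible* if it also satisfies (A3$'_s$). Bounds are *valid* if they enclose the ATE of every feasible model. They are *sharp* if every value they enclose, endpoints included, is the ATE of a feasible model.

## 3 Theory

Throughout this section, the true model satisfies (A1) and (A2). It is therefore feasible exactly when $\tau\ge\tau_p^*:=\lVert\boldsymbol\gamma^*\rVert_p$. Proofs are in Appx. A.

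### 3.1 Scalar $\tau$-exclusion

The least squares regressions of $X$ and $Y$ on $\boldsymbol Z$ have weights

$$\boldsymbol\beta=\boldsymbol\Sigma_{\boldsymbol{zz}}^{-1}\boldsymbol\Sigma_{\boldsymbol zx},\qquad \boldsymbol\alpha:=\boldsymbol\Sigma_{\boldsymbol{zz}}^{-1}\boldsymbol\Sigma_{\boldsymbol zy}.$$

By (A2), the first of these is the $\boldsymbol\beta$ of Eq. 1 in every compatible model. By (A1), it is nonzero. The two regression residuals have covariance matrix

$$\boldsymbol K=\begin{bmatrix}\kappa_{xx}&\kappa_{xy}\\ \kappa_{xy}&\kappa_{yy}\end{bmatrix},\qquad \kappa_{uv}:=\boldsymbol\Sigma_{uv}-\boldsymbol\Sigma_{u\boldsymbol z}\boldsymbol\Sigma_{\boldsymbol{zz}}^{-1}\boldsymbol\Sigma_{\boldsymbol zv},$$

which is positive definite because $\boldsymbol\Sigma$ is. The theorem is phrased in terms of three functions:

$$f(\rho):=\frac{\kappa_{xy}-\sqrt{\det\boldsymbol K}\,\tan(\arcsin\rho)}{\kappa_{xx}},\qquad g_p(\theta):=\lVert\boldsymbol\alpha-\theta\boldsymbol\beta\rVert_p,\qquad h_p:=g_p\circ f.$$

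Since $\tan\circ\arcsin$ is a continuous increasing bijection from $(-1,1)$ to $\mathbb R$, the function $f$ is a continuous decreasing one. At the endpoints, $h_p$ takes its limiting value $h_p(\pm1):=+\infty$.

We first describe the compatible models.

**Lemma 1** (*Equivalent models*). Every compatible model has $\boldsymbol\gamma=\boldsymbol\alpha-\theta\boldsymbol\beta$. Moreover, every real number is the ATE of a compatible model that generates the same variables $(X,Y,\boldsymbol Z)$ as the true one.

Thus the data leave the ATE free, but each choice of it fixes the leakage. That choice fixes the confounding too.

**Lemma 2** (*Confounding determines the ATE*). Every compatible model has $|\rho|<1$ and $\theta=f(\rho)$.

To see why a tangent appears, regard $\epsilon_x$ and $\epsilon_y$ as vectors, with covariance as the inner product. As $\theta$ varies, the tip of $\epsilon_y$ slides parallel to $\epsilon_x$. Their inner product is affine in $\theta$, while the area of the parallelogram they span is constant. The ratio of inner product to area is $\tan(\arcsin\rho)$.

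These two lemmas suffice for the main result.

**Theorem 1** (*ATE bounds*; Watson et al., 2024, Thm. 2). Let $p\in[1,\infty]$ and $\tau\ge\tau_p^*$. Then $h_p$ attains its minimum. For any minimizer $\check\rho_p$, the extrema

$$\rho^-_{\tau,p}:=\min\{\rho\in[-1,\check\rho_p]:h_p(\rho)=\tau\},\qquad \rho^+_{\tau,p}:=\max\{\rho\in[\check\rho_p,1]:h_p(\rho)=\tau\}$$

exist and do not depend on the minimizer chosen. The confounding coefficients of feasible models form exactly the interval $[\rho^-_{\tau,p},\rho^+_{\tau,p}]$, and

$$\theta^-_{\tau,p}:=f(\rho^+_{\tau,p}),\qquad \theta^+_{\tau,p}:=f(\rho^-_{\tau,p})$$

are valid and sharp bounds on the ATE.

The models that witness sharpness come from Lemma 1, so they reproduce the entire distribution of the observables. Knowing more of that distribution than $\boldsymbol\Sigma$ cannot narrow the bounds.

The identifiability theorem and the closed form of Watson et al. [2024, Thm. 1 and Corollary 2.1] follow from the same argument. Write $\check\tau_p:=\min_\theta g_p(\theta)$.

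**Corollary 1.1.** For an arbitrary threshold $\tau\ge0$, the set of feasible ATEs is:

- empty if $\tau<\check\tau_p$;
- a nonempty compact interval that omits $\theta^*$ if $\check\tau_p\le\tau<\tau_p^*$; and
- a compact interval that contains $\theta^*$ if $\tau\ge\tau_p^*$.

It equals $\{\theta^*\}$ iff $\tau=\tau_p^*=\check\tau_p$ and $g_p$ has a unique minimizer.

**Corollary 1.2.** For $p=2$, the bounds of Thm. 1 are

$$\frac{\boldsymbol\alpha\cdot\boldsymbol\beta}{\boldsymbol\beta\cdot\boldsymbol\beta}\pm\frac{\sqrt{\tau^2-\check\tau_2^2}}{\lVert\boldsymbol\beta\rVert_2},\qquad\text{where}\quad \check\tau_2^2=\boldsymbol\alpha\cdot\boldsymbol\alpha-\frac{(\boldsymbol\alpha\cdot\boldsymbol\beta)^2}{\boldsymbol\beta\cdot\boldsymbol\beta}.$$

### 3.2 Vector $\tau$-exclusion

Suppose instead that each instrument has its own threshold, $|\gamma_j|\le\tau_j$. The proof of Thm. 1 uses nothing about $\lVert\cdot\rVert_p$ except that it is a norm. When all $\tau_j$ are positive, the theorem therefore applies to the norm $\max_j|\gamma_j|/\tau_j$ with threshold $1$. Even if some $\tau_j$ vanish, Lemma 1 shows that the feasible ATEs are

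$$\{\theta:|\alpha_j-\theta\beta_j|\le\tau_j\ \text{for all }j\},$$

the set found by Masten and Poirier [2021, Thm. 1]. By Lemma 2, its preimage under $f$ is the set of feasible confounding coefficients.

## 4 Example

Let $Z_1,Z_2,V,W$ be independent standard Gaussians, and suppose we observe

$$X=Z_1+Z_2+V,\qquad Y=Z_1+2Z_2+W.$$

Then $\boldsymbol\beta=(1,1)$, $\boldsymbol\alpha=(1,2)$, and $\boldsymbol K$ is the identity. The models of Lemma 1 are

$$Y=(1-\theta)Z_1+(2-\theta)Z_2+\theta X+(W-\theta V),$$

with $\rho=-\theta/\sqrt{1+\theta^2}$. Let the true ATE be $\theta^*=1$.

**A Flat Minimum.** For $p=1$, we have $g_1(\theta)=\max\{1,|2\theta-3|\}$ and $\tau_1^*=\check\tau_1=1$. The bounds are $(3\pm\tau)/2$ for every $\tau\ge1$. At $\tau=1$, every point of $[-2/\sqrt5,-1/\sqrt2]$ both minimizes $h_1$ and solves $h_1(\rho)=\tau$. This is the last of the four cases in the original proof, and it needs no separate treatment in ours.

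**Loss of Convexity.** On $(-1/\sqrt2,0)$, we have $h_1(\rho)=3+2\rho/\sqrt{1-\rho^2}$. Its second derivative, $6\rho(1-\rho^2)^{-5/2}$, is negative there. Hence $h_p$ need not be convex, although the original case analysis treats it as such. This is why we apply convexity to $g_p$ and pass to $\rho$ afterwards.

## 5 Related Work

Bounded violations of the IV conditions were studied by Small [2007] and Conley et al. [2012]. Masten and Poirier [2021, Thm. 1] give the identified set in the linear model under coordinatewise bounds on the direct effects. Penn et al. [2025, Thm. 2] allow an arbitrary constraint set in a semiparametric model, and point out that convex constraints yield convex sets of effects. These are the closest results to ours. Lemma 1 is a version of their argument, and we claim no novelty for the device of absorbing a change of effect into the error term.

Neither of those theorems involves the confounding coefficient. To deduce Thm. 1 from them, one must still establish $\theta=f(\rho)$ and locate the extreme solutions of $h_p(\rho)=\tau$. These two steps make up most of the proof of Watson et al. [2024], which is the only earlier proof of the complete statement that we know of. They are the steps we shorten.

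An equivalent of the formula $\theta=f(\rho)$ appears in mediation analysis [Imai et al., 2010, Thm. 4], with the treatment and mediator in the roles of $\boldsymbol Z$ and $X$. That paper also uses the standard reduced form from which we start. Related sensitivity formulas for linear models are given by Cinelli et al. [2019] and Cinelli and Hazlett [2020]. The invariance of a Gram determinant under shears, from which we read off the formula, is classical.

## 6 Discussion

The table compares the two proofs step by step.

| Step | Watson et al. [2024] | This paper |
|---|---|---|
| Match the data | Five moment equations | One substitution |
| Show $\theta=f(\rho)$ | Eliminate $\eta_y$, solve a quadratic, select a root | Divide a covariance by an area |
| Find $\rho^\pm_{\tau,p}$ | Two lemmas on minimizers, then four cases | Take the ends of one interval |
| Validity | A separate identifiability theorem | The true model is feasible |
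| Attainment | Left implicit | Add zero to Eq. 2 |

The original elimination divides by $\rho^2$ and loses the sign of $\rho$, which is why a root must later be selected. Our division keeps the sign and is valid at $\rho=0$.

Positive definiteness of $\boldsymbol\Sigma$ costs no generality. The original statement uses $\boldsymbol\Sigma_{\boldsymbol{zz}}^{-1}$ and $\kappa_{xx}^{-1}$, and its formula for $\check\rho_p$ divides by $\sqrt{\det\boldsymbol K}$. These are all defined precisely when $\boldsymbol\Sigma$ is positive definite. If $\kappa_{xx}>0$ but $\det\boldsymbol K=0$, then $f$ is constant on $(-1,1)$, and $h_p(\rho)=\tau$ has no solution for large $\tau$. Even then, our description of the feasible ATEs as the interval $\{g_p\le\tau\}$ remains correct, since it does not use Lemma 2.

One may also read (A2) as independence of $\boldsymbol Z$ and $(\epsilon_x,\epsilon_y)$. This shrinks the class of models, so validity is unaffected. Sharpness persists because the noise constructed in Lemma 1 is a linear function of the true noise, and hence is again independent of $\boldsymbol Z$. If an explicit confounder $\boldsymbol U$ is wanted, the new noise pair serves: it is independent of $\boldsymbol Z$, and its two components are trivially independent given $\boldsymbol U$. The construction also preserves joint Gaussianity.

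Our argument concerns population quantities in linear models. It does not address the testing and bootstrap results of Watson et al., or the choice of $\tau$.

## 7 Conclusion

We have given an elementary proof of the sharp ATE bounds for leaky instruments. Shearing the noise sweeps out all compatible values of the ATE, the invariant determinant links these values to the confounding coefficient, and the norm constraint cuts out an interval. One argument covers every norm and every valid threshold.

## References

J. D. Angrist, G. W. Imbens, and D. B. Rubin. Identification of causal effects using instrumental variables. *J. Am. Stat. Assoc.*, 91(434):444–455, 1996.

C. Cinelli and C. Hazlett. Making sense of sensitivity: Extending omitted variable bias. *J. R. Stat. Soc. B*, 82(1):39–67, 2020.

C. Cinelli, D. Kumor, B. Chen, J. Pearl, and E. Bareinboim. Sensitivity analysis of linear structural causal models. In *ICML*, 2019.

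T. G. Conley, C. B. Hansen, and P. E. Rossi. Plausibly exogenous. *Rev. Econ. Stat.*, 94(1):260–272, 2012.

K. Imai, L. Keele, and T. Yamamoto. Identification, inference and sensitivity analysis for causal mediation effects. *Stat. Sci.*, 25(1):51–71, 2010.

M. A. Masten and A. Poirier. Salvaging falsified instrumental variable models. *Econometrica*, 89(3):1449–1469, 2021. arXiv:1812.11598.

J. Penn, L. M. Gunderson, G. Bravo-Hermsdorff, R. Silva, and D. S. Watson. BudgetIV: Optimal partial identification of causal effects with mostly invalid instruments. In *AISTATS*, 2025. arXiv:2411.06913.

D. S. Small. Sensitivity analysis for instrumental variables regression with overidentifying restrictions. *J. Am. Stat. Assoc.*, 102(479):1049–1058, 2007.

D. S. Watson, J. Penn, L. M. Gunderson, G. Bravo-Hermsdorff, A. Mastouri, and R. Silva. Bounding causal effects with leaky instruments. In *UAI*, 2024. arXiv:2404.04446.

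## A Proofs

### A.1 Proof of Lemmas 1 and 2

Take any compatible model and substitute Eq. 1 into Eq. 2:

$$Y=(\boldsymbol\gamma+\theta\boldsymbol\beta)\cdot\boldsymbol Z+(\epsilon_y+\theta\epsilon_x).\tag{4}$$

By (A2), the noise terms in Eqs. 1 and 4 are uncorrelated with $\boldsymbol Z$. These equations are therefore the least squares regressions of $X$ and $Y$ on $\boldsymbol Z$. Hence $\boldsymbol\gamma+\theta\boldsymbol\beta=\boldsymbol\alpha$, and the pair $(\epsilon_x,\epsilon_y+\theta\epsilon_x)$ has covariance matrix $\boldsymbol K$.

Next, for any $t\in\mathbb R$, modify the true model by

$$(\theta^*,\ \boldsymbol\gamma^*,\ \epsilon_y^*)\ \longmapsto\ (\theta^*+t,\ \ \boldsymbol\gamma^*-t\boldsymbol\beta,\ \ \epsilon_y^*-t\epsilon_x^*).$$

This adds $t(X-\boldsymbol\beta\cdot\boldsymbol Z-\epsilon_x^*)=0$ to the right side of Eq. 2, so the observables are unchanged. The new noise is a linear function of the old, so (A2) still holds. This proves Lemma 1.

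Return to an arbitrary compatible model. The shear taking $(\epsilon_x,\epsilon_y+\theta\epsilon_x)$ to $(\epsilon_x,\epsilon_y)$ subtracts $\theta\kappa_{xx}$ from the covariance of the pair. It has determinant one, so $\det\boldsymbol\Sigma_{\epsilon\epsilon}=\det\boldsymbol K$. By Eq. 3, these two facts read

$$\eta_x\eta_y\,\rho=\kappa_{xy}-\theta\kappa_{xx},\qquad \eta_x\eta_y\sqrt{1-\rho^2}=\sqrt{\det\boldsymbol K}>0.$$

The second gives $|\rho|<1$. Dividing the first by the second gives

$$\boxed{\ \tan(\arcsin\rho)=\frac{\rho}{\sqrt{1-\rho^2}}=\frac{\kappa_{xy}-\theta\kappa_{xx}}{\sqrt{\det\boldsymbol K}}\ }$$

which is $\theta=f(\rho)$. This proves Lemma 2. ∎

### A.2 Proof of Thm. 1

By Lemma 1, the feasible ATEs are exactly the set $\{g_p\le\tau\}$, which contains $\theta^*$. The function $g_p$ is continuous and convex. It tends to infinity with $|\theta|$, because $g_p(\theta)\ge|\theta|\,\lVert\boldsymbol\beta\rVert_p-\lVert\boldsymbol\alpha\rVert_p$ and $\boldsymbol\beta\ne\boldsymbol0$. So the set is a compact interval $[a,b]$, possibly a single point, and $a,b$ are valid and sharp bounds. Since $g_p>\tau$ outside the interval, continuity gives $g_p(a)=g_p(b)=\tau$.

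Recall that $f$ is a decreasing bijection. By Lemma 2, the feasible confounding coefficients are therefore exactly

$$J:=[f^{-1}(b),\,f^{-1}(a)]=\{h_p\le\tau\}.$$

As a nonempty compact sublevel set on which $h_p$ is continuous, $J$ contains a minimizer of $h_p$, and indeed all of them. It also contains every solution of $h_p(\rho)=\tau$, and its endpoints are solutions. They are thus the least and greatest solutions, and any $\check\rho_p$ lies between them. Hence

$$\rho^-_{\tau,p}=f^{-1}(b),\qquad \rho^+_{\tau,p}=f^{-1}(a),$$

whichever minimizer is chosen. Applying $f$ gives $\theta^-_{\tau,p}=a$ and $\theta^+_{\tau,p}=b$. ∎

### A.3 Proof of Corollary 1.1

For any $\tau$, Lemma 1 identifies the feasible ATEs with $\{g_p\le\tau\}$, which is compact and convex as in Appx. A.2. This set is nonempty iff $\tau\ge\check\tau_p$. It contains $\theta^*$ iff $\tau\ge g_p(\theta^*)=\tau_p^*$. If $\tau>\check\tau_p$, it contains a neighborhood of a minimizer of $g_p$, and if $\tau=\check\tau_p$, it is the set of minimizers. So it equals $\{\theta^*\}$ iff $\tau=\check\tau_p$ and $\theta^*$ is the only minimizer, which is the stated condition. ∎

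### A.4 Proof of Corollary 1.2

Put $\check\theta_2:=(\boldsymbol\alpha\cdot\boldsymbol\beta)/(\boldsymbol\beta\cdot\boldsymbol\beta)$. Then $\boldsymbol\alpha-\check\theta_2\boldsymbol\beta$ is orthogonal to $\boldsymbol\beta$, so

$$g_2(\theta)^2=g_2(\check\theta_2)^2+\lVert\boldsymbol\beta\rVert_2^2\,(\theta-\check\theta_2)^2.$$

Thus $\check\tau_2=g_2(\check\theta_2)$, and setting $\theta=0$ gives the stated value of $\check\tau_2^2$. The inequality $g_2(\theta)\le\tau$ becomes $|\theta-\check\theta_2|\le\sqrt{\tau^2-\check\tau_2^2}\,/\,\lVert\boldsymbol\beta\rVert_2$. ∎
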